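# Generalization of Asynchronous SGD: A Short Proof from the Unused Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous stochastic gradient descent (ASGD) trains a model with stale gradients, which complicates its generalization analysis. Deng et al. (NeurIPS 2024) bounded its excess generalization error for convex losses with Hölder continuous gradients through a long chain of stability estimates. This study proves their theorem without stability. Firstly, we observe that in their regime a constant fraction of the training set is never sampled. Since the loss is non-negative, these unused samples bound the population risk by a constant multiple of the empirical risk, up to $\mathcal O(1/\sqrt n)$. One telescoping sum then completes the proof. The argument does not use Hölder continuity and gives a smaller bound for a wider range of delays. Secondly, in an independent part, we derive companion stability and generalization bounds from a single recursion.

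## 1 Introduction

Distributed training is faster when workers do not wait for one another. The price is that each update uses a gradient computed at an older model. It is natural to ask how this delay affects performance on unseen data.

Deng et al. [4] answered this question for convex losses. Their analysis culminates in [4, Theorem 5], which goes beyond smoothness and which we take as their main theorem. Consider $n$ samples, $K\asymp n$ iterations, average delay $\bar\tau$ and learning rate $c(\bar\tau\sqrt K)^{-1}$. Let the loss be non-negative, convex and Lipschitz on a bounded domain, with $(\alpha,\beta)$-Hölder continuous gradient and optimal population risk $F(\mathbf w^*)=0$. The theorem states that the averaged model satisfies

$$
\mathbb E[F(\overline{\mathbf w}_K)-F(\mathbf w^*)]=\mathcal O\Big(\frac1{\sqrt{\bar\tau}}+\frac{\|\mathbf w_1-\mathbf w^*\|^{\frac{4\alpha}{1+\alpha}}}{\sqrt n^{\,1+\alpha}}\Big)\quad\text{if }\ \bar\tau\le K^{\min\{\frac13,\frac{\alpha}{3-2\alpha}\}}. \tag{1}
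$$

The original proof shows that delayed updates are almost non-expansive, couples two runs of the algorithm, and estimates the losses at stale iterates. It then converts stability into generalization, adds an optimization bound, and tunes a free parameter. We show that the optimization bound is the only one of these steps that is needed. The contributions are as follows.

- We prove (1) from two elementary lemmas. Appendix B contains the entire proof.
- The proof gives the stronger bound $\mathcal O((1+\bar\tau\|\mathbf w_1-\mathbf w^*\|^2)/\sqrt n)$. Unlike (1), it tends to zero at a fixed delay. It also implies the smooth-case rate of [4, Corollary 2] without smoothness.
- Independently, we give short proofs of [4, Theorems 2–4 and Corollary 1]. We also obtain [4, Theorem 1], with one extra term when $F(\mathbf w^*)>0$ and the projection is active (Remark 2).

## 2 Related Work

**Asynchronous training** of convex models was analyzed by Langford et al. [8], who extended the regret argument of Zinkevich [11] to delayed gradients. Lemma 2 below is their argument, written for variable delays.

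**Algorithm stability** was applied to SGD by Hardt et al. [6]. Bassily et al. [1] treated non-smooth losses, and Lei and Ying [9] introduced the on-average model stability used in [4]. Section 5 shortens an argument within this framework, and its coupling and squared-distance recursion come from these works. A subsequent study [12] reports sharper guarantees for ASGD, including for heterogeneous data. According to its public summary, it also proceeds through stability. We claim no priority over its rates.

**Unused samples** serve as test data in the bootstrap estimates of Efron [5] and the out-of-bag estimates of Breiman [3]. The argument closest to ours is that of Koren et al. [7, Section 4]. They analyze $n$ steps of undelayed SGD by viewing each draw as either fresh or repeated. They do not need $F(\mathbf w^*)=0$, but they use linearly decreasing averaging weights and control repeated samples through the stability of regularized empirical risk minimization. Here, non-negativity lets us discard all sampled points. This handles the uniform average and every $K=\mathcal O(n)$.

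## 3 Preliminaries

**Notations.** The norm $\|\cdot\|$ is Euclidean, and $\mathbb E$ is taken over the data and the algorithm. We write $K\asymp n$ when $K/n$ lies between two positive constants.

Let $\mathcal S=\{\mathbf z_1,\dots,\mathbf z_n\}$, $n\ge2$, be drawn i.i.d. from $\mathcal D$. Throughout, the loss $f(\cdot;\mathbf z)$ is **non-negative and convex** on $\mathbb R^d$, and $\nabla f$ is a fixed measurable choice of subgradient. The population and empirical risks are

$$
F(\mathbf w)=\mathbb E_{\mathbf z\sim\mathcal D}f(\mathbf w;\mathbf z),\qquad F_{\mathcal S}(\mathbf w)=\frac1n\sum_{j=1}^nf(\mathbf w;\mathbf z_j).
$$

Let $\mathbf w^*$ minimize $F$ over a closed convex set $\Omega$, and put $F^*=F(\mathbf w^*)<\infty$. From a fixed $\mathbf w_1\in\Omega$, ASGD iterates

$$
\mathbf w_{k+1}=\Pi_\Omega(\mathbf w_k-\eta_k\mathbf g_k),\qquad \mathbf g_k=\nabla f(\mathbf w_{k-\tau_k};\mathbf z_{i_k}).
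$$

As in [4], the indices $i_k$ are uniform on $\{1,\dots,n\}$ and independent of one another and of $\mathcal S$. The rates $\eta_k>0$ and delays $0\le\tau_k<k$ are fixed sequences. The averaged model is $\overline{\mathbf w}_K=\sum_{k\le K}\eta_k\mathbf w_k/\sum_{k\le K}\eta_k$. The generalization error and excess generalization error are

$$
\epsilon_{\rm gen}(\mathbf w_k)=\mathbb E[F(\mathbf w_k)-F_{\mathcal S}(\mathbf w_k)],\qquad \epsilon_{\text{ex-gen}}=\mathbb EF(\overline{\mathbf w}_K)-F^*.
$$

We abbreviate

$$
D=\|\mathbf w_1-\mathbf w^*\|,\qquad s_k=\sum_{j=1}^{\tau_k}\eta_{k-j},\qquad Q_K=\sum_{k=1}^K\eta_k^2,\qquad \Lambda_K=\sum_{k=1}^K\eta_ks_k.
$$

With $\bar\tau=\frac1K\sum_{k\le K}\tau_k>0$, the learning rate of [4] gives

$$
\eta_k=\frac c{\bar\tau\sqrt K},\qquad \sum_{k=1}^K\eta_k=\frac{c\sqrt K}{\bar\tau},\qquad Q_K=\frac{c^2}{\bar\tau^2},\qquad \Lambda_K=\frac{c^2}{\bar\tau}. \tag{2}
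$$

**Assumption 1.** The diameter of $\Omega$ is at most $r$.

**Assumption 2.** $\|\nabla f(\mathbf w;\mathbf z)\|\le L$ for all $\mathbf w\in\Omega$ and all $\mathbf z$.

**Definition 1.** For $\alpha\in[0,1]$, the gradient is $(\alpha,\beta)$-Hölder continuous if $\|\nabla f(\mathbf w;\mathbf z)-\nabla f(\mathbf v;\mathbf z)\|\le\beta\|\mathbf w-\mathbf v\|^\alpha$ for all $\mathbf w,\mathbf v\in\mathbb R^d$ and all $\mathbf z$. The case $\alpha=1$ is $\beta$-smoothness.

## 4 Generalization in the Non-smooth Case

This section establishes the main theorem. Its proofs are in Appendix B.

### 4.1 Unused Samples

A model with a large population risk incurs a large loss on the training samples it has never seen. If there are many such samples, its empirical risk must be large too.

**Lemma 1.** *Suppose $F\le B$ on $\Omega$. Let $\widehat{\mathbf w}\in\Omega$ be any measurable function of $(i_k,\mathbf z_{i_k})_{k\le K}$. Then*

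$$
\mathbb EF(\widehat{\mathbf w})\le4^{K/n}\Big(\mathbb EF_{\mathcal S}(\widehat{\mathbf w})+\frac B{2\sqrt n}\Big).
$$

### 4.2 Excess Generalization Error

Lemma 1 does not depend on the update rule, so the delays enter only through the optimization error.

**Lemma 2.** *Under Assumption 2,*

$$
2\sum_{k=1}^K\eta_k\big(\mathbb EF_{\mathcal S}(\mathbf w_k)-F^*\big)\le D^2+L^2(Q_K+4\Lambda_K).
$$

**Theorem 1 (Excess generalization error).** *Let Assumptions 1 and 2 hold, and let $F^*=0$. With the learning rate (2) and $\bar\tau\ge1$,*

$$
\epsilon_{\text{ex-gen}}\le\frac{4^{K/n}}2\Big(\frac{\bar\tau D^2}{c\sqrt K}+\frac{5cL^2}{\sqrt K}+\frac{Lr}{\sqrt n}\Big).
$$

**Corollary 1.** *Let Assumptions 1 and 2 hold, with $F^*=0$, $K\asymp n$ and the learning rate (2). Then*

$$
\epsilon_{\text{ex-gen}}=\mathcal O(1/\sqrt{\bar\tau})\ \text{ if }\bar\tau\le K^{1/3},\qquad \epsilon_{\text{ex-gen}}=\mathcal O(1/\bar\tau)\ \text{ if }\bar\tau\le K^{1/4}.
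$$

*The constants depend only on $c,L,r$ and the bounds on $K/n$.*

The first estimate implies (1) for every $\alpha\in[0,1]$. The second implies [4, Corollary 2], which asserts $\mathcal O(1/\bar\tau+D^2/n)$ for smooth losses and $\bar\tau\le K^{1/4}$.

**Remark 1.** Under the hypotheses of (1), one may take $L=\beta r^\alpha$ almost surely. For $\alpha>0$, the condition $F^*=0$ makes $\mathbf w^*$ a global minimizer of almost every loss, so the gradient vanishes there. For $\alpha=0$, see Appendix A.2.

## 5 Stability and Generalization Bounds

This section treats the other results of [4] and is not needed for (1). Its proofs are in Appendix C. We impose Assumption 1 and an $(\alpha,\beta)$-Hölder continuous gradient. If $\alpha=1$, we also require $\eta_k\le2/\beta$.

### 5.1 Algorithmic Stability of ASGD

Let $\mathbf w_k^{(i)}$ be the run with the same indices and delays after $\mathbf z_i$ is replaced by an independent copy $\mathbf z_i'$. By symmetry, $\mathbb E\|\mathbf w_k-\mathbf w_k^{(i)}\|^2$ does not depend on $i$. It therefore equals the on-average model stability of $\mathbf w_k$, which is its mean over $i$. Put

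$$
M^2=\max_{k\le K+1}\mathbb E\|\mathbf w_k-\mathbf w_k^{(i)}\|^2,\qquad G_k^2=\mathbb E\|\mathbf g_k\|^2,\qquad G=\beta r^\alpha+\big(\mathbb E\|\nabla f(\mathbf w^*;\mathbf z)\|^2\big)^{1/2}.
$$

**Theorem 2 (Stability).** *With $\rho(\eta)=0$ for $\alpha=1$ and $\rho(\eta)=C_{\alpha,\beta}\,\eta^{2/(1-\alpha)}$ for $\alpha<1$,*

$$
\frac34M^2\le4\beta G\Lambda_KM^\alpha+\frac{16(1+K/n)}n\sum_{k=1}^K\eta_k^2G_k^2+\sum_{k=1}^K\rho(\eta_k). \tag{3}
$$

*Moreover, $G_k\le G$ and $G_k^2=\mathcal O\big(\mathbb EF_{\mathcal S}^{2\alpha/(1+\alpha)}(\mathbf w_{k-\tau_k})\big)$. For $\alpha=1$,*

$$
M^2\le\frac{68\beta(1+K/n)}n(\beta r^2+F^*)Q_K+\frac{16}3\beta^2r^2\Lambda_K+\frac{16}3\beta r\sqrt{2\beta F^*}\,\Lambda_K. \tag{4}
$$

*The last term of (4) can be deleted if the projection is almost surely inactive.*

Since $M\le r$, inequality (3) gives the bound of [4, Theorem 4]. The constant multiplying $\Lambda_K$ depends on $G$, which is bounded in terms of $\alpha,\beta,r,F^*$.

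**Remark 2.** The bound stated in [4, Theorem 1] is

$$
\frac{16\beta\mathrm e(1+K/n)}n\big[\eta_1D^2+(4\beta r^2+2F^*)Q_K\big]+2\mathrm e\beta^2r^2\Lambda_K.
$$

As $68<32\mathrm e$ and $16/3<2\mathrm e$, Theorem 2 implies this bound when $F^*=0$ or the projection is inactive. In the remaining case we prove only (4).

The original argument does not cover that case either. Its step (B.1) bounds the change in the difference of two iterates by the learning rate times the difference of their gradients. This fails under projection: on $\Omega=[0,1]$, a common gradient $1$ moves the points $0,1$ to $0,1-\eta$ when $\eta\le1$.

### 5.2 Generalization Error Bounds

**Corollary 2.** *Let $\alpha=1$ and $R_k=\Lambda_k+\frac{1+k/n}n(1+F^*)Q_k$.*

*(a) $\epsilon_{\rm gen}(\mathbf w_K)\le3\,\mathbb EF_{\mathcal S}(\mathbf w_K)+\mathcal O(R_K)$, with a constant depending only on $\beta,r$.*

*(b) Under Assumption 2, with a constant depending only on $\beta,r,L$,*

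$$
\epsilon_{\text{ex-gen}}\le3F^*+\mathcal O\Big(\frac{D^2+Q_K+\Lambda_K+\sum_{k\le K}\eta_kR_k}{\sum_{k\le K}\eta_k}\Big).
$$

*(c) With the learning rate (2) and $K\asymp n$, we have $|\epsilon_{\rm gen}(\mathbf w_K)|=\mathcal O(G^2/\bar\tau)$.*

These statements imply Theorem 2, Theorem 3 and Corollary 1 of [4], respectively. Part (c) needs neither $F^*=0$ nor the external convergence result invoked there.

## 6 Concluding Remarks

The excess generalization bound (1) has a simple explanation. ASGD makes the training loss small, and a constant fraction of that loss is measured on data the algorithm never used. The same reasoning applies to any method that reads $\mathcal O(n)$ uniformly drawn samples. Since Lemma 1 does not use convexity, it also converts non-convex bounds on the training loss into bounds on the population risk, provided that risk is bounded on $\Omega$.

# Appendix

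## A Background Knowledge

### A.1 Elementary Facts

Projection onto a closed convex set is non-expansive. Under Assumption 2, the subgradient inequality makes $f(\cdot;\mathbf z)$, and hence $F$, $L$-Lipschitz on $\Omega$. The main proof needs no other background.

### A.2 Useful Inequalities (for Remark 1 and Section 5 only)

The following facts are standard [9]. Let $\phi\ge0$ be convex with $(\alpha,\beta)$-Hölder continuous gradient. Integrating along a segment of length $t$ in the direction $-\nabla\phi(\mathbf w)$ gives

$$
0\le\phi(\mathbf w)-t\|\nabla\phi(\mathbf w)\|+\frac{\beta t^{1+\alpha}}{1+\alpha}.
$$

For $\alpha=0$, letting $t\to\infty$ yields $\|\nabla\phi\|\le\beta$. For $\alpha>0$, the choice $t=(\|\nabla\phi(\mathbf w)\|/\beta)^{1/\alpha}$ yields

$$
\kappa\|\nabla\phi(\mathbf w)\|^{1+1/\alpha}\le\phi(\mathbf w),\qquad\kappa=\tfrac\alpha{1+\alpha}\beta^{-1/\alpha}. \tag{A.1}
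$$

Next, for $\mathbf h=\nabla\phi(\mathbf w)-\nabla\phi(\mathbf v)$ and $\rho$ as in Theorem 2,

$$
\eta^2\|\mathbf h\|^2-2\eta\langle\mathbf h,\mathbf w-\mathbf v\rangle\le\rho(\eta). \tag{A.2}
$$

For $\alpha=0$, this follows from $\langle\mathbf h,\mathbf w-\mathbf v\rangle\ge0$ and $\|\mathbf h\|\le\beta$. For $\alpha>0$, apply (A.1) to $\phi$ minus its tangent plane at $\mathbf v$, exchange $\mathbf w$ and $\mathbf v$, and add. This gives $\langle\mathbf h,\mathbf w-\mathbf v\rangle\ge2\kappa\|\mathbf h\|^{1+1/\alpha}$. If $\alpha=1$ and $\eta\le2/\beta$, the left side of (A.2) is therefore non-positive. If $0<\alpha<1$, it is positive only when $\|\mathbf h\|<(\eta/4\kappa)^{\alpha/(1-\alpha)}$, and then it is at most $\eta^2\|\mathbf h\|^2\le C_{\alpha,\beta}\eta^{2/(1-\alpha)}$.

## B Proof of Generalization in the Non-smooth Case (Section 4)

### B.1 Proof of Lemma 1 (unused samples)

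Let $I_j$ indicate that $j\notin\{i_1,\dots,i_K\}$, and let $p=\frac1n\sum_jI_j$. Since $n\ge2$,

$$
\mu:=\mathbb Ep=(1-1/n)^K\ge4^{-K/n}.
$$

For $j\ne l$ we have $\mathbb E[I_jI_l]=(1-2/n)^K\le\mu^2$. Hence $\operatorname{Var}p\le\mu(1-\mu)/n\le1/(4n)$.

Condition on the indices. If $I_j=1$, then $\widehat{\mathbf w}$ is a function of samples other than $\mathbf z_j$, so it is independent of $\mathbf z_j$. Thus $\mathbb E[I_jf(\widehat{\mathbf w};\mathbf z_j)]=\mathbb E[I_jF(\widehat{\mathbf w})]$. Averaging over $j$ and using $f\ge0$ gives $\mathbb E[pF(\widehat{\mathbf w})]\le\mathbb EF_{\mathcal S}(\widehat{\mathbf w})$. Therefore

$$
\mu\,\mathbb EF(\widehat{\mathbf w})=\mathbb E[pF(\widehat{\mathbf w})]+\mathbb E[(\mu-p)F(\widehat{\mathbf w})]\le\mathbb EF_{\mathcal S}(\widehat{\mathbf w})+B\sqrt{\operatorname{Var}p}.
$$

Divide by $\mu$. ∎

### B.2 Proof of Lemma 2 (optimization error)

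Write $f_k=f(\cdot;\mathbf z_{i_k})$. Update $l$ moves the model by at most $L\eta_l$, so $\|\mathbf w_k-\mathbf w_{k-\tau_k}\|\le Ls_k$. Lipschitz continuity and convexity give

$$
f_k(\mathbf w_k)-f_k(\mathbf w^*)\le\langle\mathbf g_k,\mathbf w_{k-\tau_k}-\mathbf w^*\rangle+L^2s_k\le\langle\mathbf g_k,\mathbf w_k-\mathbf w^*\rangle+2L^2s_k.
$$

Since the projection is non-expansive,

$$
2\eta_k\langle\mathbf g_k,\mathbf w_k-\mathbf w^*\rangle\le\|\mathbf w_k-\mathbf w^*\|^2-\|\mathbf w_{k+1}-\mathbf w^*\|^2+\eta_k^2L^2.
$$

Combine these inequalities, sum over $k$, and take expectations. Here $\mathbb Ef_k(\mathbf w^*)=F^*$, and $\mathbb Ef_k(\mathbf w_k)=\mathbb EF_{\mathcal S}(\mathbf w_k)$ because $i_k$ is independent of $(\mathcal S,\mathbf w_k)$. ∎

### B.3 Proof of Theorem 1 and Corollary 1 (excess generalization error)

For $\bar\tau\ge1$, convexity, Lemma 2 and (2) give

$$
\mathbb EF_{\mathcal S}(\overline{\mathbf w}_K)\le\frac{\bar\tau D^2}{2c\sqrt K}+\frac{5cL^2}{2\sqrt K}.
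$$

As $F^*=0$, we have $F\le Lr$ on $\Omega$. Lemma 1 with $\widehat{\mathbf w}=\overline{\mathbf w}_K$ and $B=Lr$ proves Theorem 1.

For $K\asymp n$, this bound is $\mathcal O(\bar\tau/\sqrt K)$, since $D\le r$. Now $\bar\tau/\sqrt K\le1/\sqrt{\bar\tau}$ when $\bar\tau\le K^{1/3}$, and $\bar\tau/\sqrt K\le1/\bar\tau$ when $\bar\tau\le K^{1/4}$. For $0<\bar\tau<1$, both claims follow from $F\le Lr$. This proves Corollary 1, and hence (1). ∎

## C Proof of Stability and Generalization Bounds (Section 5)

### C.1 Proof of Theorem 2 (algorithm stability)

On $\Omega$, the gradient norm is at most $\ell(\mathbf z)=\beta r^\alpha+\|\nabla f(\mathbf w^*;\mathbf z)\|$, and $\mathbb E\ell^2\le G^2$. Thus $G_k\le G$. The other bound on $G_k$ follows from (A.1) and Jensen's inequality over $i_k$, or from $\|\nabla f\|\le\beta$ when $\alpha=0$.

Let $\boldsymbol\delta_k=\mathbf w_k-\mathbf w_k^{(i)}$, and let $\mathbf h_k$ be the difference of the gradients used at step $k$. Then $\boldsymbol\delta_1=0$ and

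$$
\|\boldsymbol\delta_{k+1}\|^2-\|\boldsymbol\delta_k\|^2\le\eta_k^2\|\mathbf h_k\|^2-2\eta_k\langle\mathbf h_k,\boldsymbol\delta_k\rangle.
$$

*Case $i_k\ne i$.* By (A.2) at the two stale iterates, the right side is at most

$$
\rho(\eta_k)+2\eta_k\beta\|\boldsymbol\delta_{k-\tau_k}\|^\alpha\,\|\boldsymbol\delta_k-\boldsymbol\delta_{k-\tau_k}\|. \tag{C.1}
$$

Each run moves by at most $G\eta_l$ in root mean square at step $l$. Hence the last factor has root mean square at most $2Gs_k$. By the Cauchy–Schwarz and Jensen inequalities, (C.1) has expectation at most $\rho(\eta_k)+4\beta GM^\alpha\eta_ks_k$.

*Case $i_k=i$.* This event has probability $1/n$ and is independent of the data and the earlier indices. By symmetry, each of the two gradients has conditional second moment $G_k^2$. This case therefore contributes at most $\frac4n(\eta_k^2G_k^2+\eta_kG_kM)$.

Summing up to the index that attains $M$ gives

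$$
M^2\le4\beta G\Lambda_KM^\alpha+\sum_{k\le K}\rho(\eta_k)+\frac4n\sum_{k\le K}\eta_k^2G_k^2+\frac{4M}n\sum_{k\le K}\eta_kG_k.
$$

The last term is at most $\frac14M^2+\frac{16K}{n^2}\sum_{k\le K}\eta_k^2G_k^2$, which proves (3).

For $\alpha=1$, inequality (A.1) gives $G\le\beta r+\sqrt{2\beta F^*}$, so $G^2\le3\beta(\beta r^2+F^*)$. Together with $M\le r$, this yields (4), even with $64$ in place of $68$.

If the projection is inactive, then $\mathbb E\|\boldsymbol\delta_{l+1}-\boldsymbol\delta_l\|=\eta_l\mathbb E\|\mathbf h_l\|\le\eta_l(\beta r+2G/n)$. Using $\|\boldsymbol\delta_{k-\tau_k}\|\le r$ and $2\Lambda_K\le(\sum_k\eta_k)^2\le KQ_K$, the expectations of (C.1) now sum to at most

$$
2\beta r\Big(\beta r+\frac{2G}n\Big)\Lambda_K\le4\beta^2r^2\Lambda_K+\frac K{n^2}G^2Q_K.
$$

Hence $\frac34M^2\le4\beta^2r^2\Lambda_K+\frac{17(1+K/n)}nG^2Q_K$, which gives (4) without its last term. ∎

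### C.2 Proof of Corollary 2 (generalization error)

The model $\mathbf w_k^{(i)}$ is independent of $\mathbf z_i$. As in [2], this and symmetry give

$$
\mathbb EF(\mathbf w_k)=\mathbb Ef(\mathbf w_k^{(i)};\mathbf z_i),\qquad\mathbb EF_{\mathcal S}(\mathbf w_k)=\mathbb Ef(\mathbf w_k;\mathbf z_i). \tag{C.2}
$$

(a) Smoothness and (A.1) imply $f(\mathbf v;\mathbf z)\le2f(\mathbf w;\mathbf z)+\beta\|\mathbf v-\mathbf w\|^2$. By (C.2),

$$
\mathbb EF(\mathbf w_K)\le2\,\mathbb EF_{\mathcal S}(\mathbf w_K)+\beta M^2.
$$

We claim that $\beta M^2\le\frac12F^*+\mathcal O(R_K)$. If $\Lambda_K\ge1$, this follows from $M\le r$. Otherwise, use (4) and $C\sqrt{F^*}\Lambda_K\le\frac12F^*+\frac12C^2\Lambda_K$. Since $F^*\le\mathbb EF(\mathbf w_K)<\infty$, rearranging gives $\mathbb EF(\mathbf w_K)\le4\,\mathbb EF_{\mathcal S}(\mathbf w_K)+\mathcal O(R_K)$.

(b) Apply the last inequality at each horizon $k\le K$ and average with weights $\eta_k$. Then use the convexity of $F$ and Lemma 2.

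(c) By (C.2), $|\epsilon_{\rm gen}(\mathbf w_K)|\le\mathbb E[\ell(\mathbf z_i)\|\boldsymbol\delta_K\|]\le GM$. Solving the quadratic inequality (3) and substituting (2) gives

$$
M=\mathcal O\Big(\beta G\Lambda_K+G\sqrt{(1+K/n)Q_K/n}\Big)=\mathcal O(G/\bar\tau).\qquad∎
$$

## D Contributions and Limitations

### D.1 Contributions

Table 1: The two proofs of (1).

| | Deng et al. [4] | Appendix B |
|---|---|---|
| Coupled runs and stability recursion | Used | Not used |
| Co-coercivity and self-bounding | Used | Not used |
| Separate estimate of stale losses | Used | Not used |
| Hölder continuity | Assumed | Not assumed |
| Delay range for $\mathcal O(1/\sqrt{\bar\tau})$ | $\bar\tau\le K^{\min\{1/3,\,\alpha/(3-2\alpha)\}}$ | $\bar\tau\le K^{1/3}$ |
| Bound at a fixed delay | $\mathcal O(1)$ | $\mathcal O(1/\sqrt n)$ |

### D.2 Limitations

**Number of passes.** The factor $4^{K/n}$ is a constant under the hypothesis $K\asymp n$ of (1), but it grows faster in $K/n$ than the constants of a stability analysis. Lemma 1 is uninformative once $K$ reaches $n\log n$. At that order of $K$, SGD with its usual learning rate can overfit general non-smooth convex losses [10].

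**Delays.** As in [4], the delays may not depend on the data or on the sampled indices.

**Stability constant.** We leave open whether the last term of (4) can always be removed. This has no bearing on Theorem 1 or on either corollary.
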